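\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{preexample}{Example}[section]
\newenvironment{example}{\begin{preexample}\rm}{\end{preexample}}
\newenvironment{dem}{\noindent{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{Control Sets of Affine Systems on Lie Groups and Lattice Quotients of the Weak Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the control sets with nonempty interior of affine control systems on Lie groups whose linear vector fields commute, assuming the rank condition and a convex control range. On a connected solvable group we bound their number, sharply, by the number of chambers into which the weights cut the control range. We then take the maximal unipotent subgroup of a simply laced split semisimple group, with linear vector fields ranging over a neighborhood of zero in the Cartan subalgebra. Here the control sets, ordered by reachability, form a lattice quotient of the weak order on the Weyl group. Finally, on the group of unitriangular matrices, we realize every lattice quotient of the weak order on permutations in this way.
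\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group with Lie algebra $\fg$. Given linear vector fields $\XC_0,\ldots,\XC_m$, that is, fields whose flows consist of automorphisms, and right invariant vector fields $Y_0,\ldots,Y_m$, consider the affine system
\[
\Sigma\colon\ \frac{dx}{dt}=(\XC_0+Y_0)(x)+\sum_{j=1}^m u_j(\XC_j+Y_j)(x).
\]
Controls are piecewise constant, with values in a convex set $U\subset\R^m$ with nonempty interior. Throughout the paper we assume that $[\XC_i,\XC_j]=0$ for all $i,j$ and that $\Sigma$ satisfies the Lie algebra rank condition at every point. Under the first assumption, Oliveira, Santana and Stelmastchuk in \cite{OSS} solved $\Sigma$ by means of the representation $\rho$ of $\R^{m+1}$ generated by the linear flows, and gave conditions for controllability. We ask what $\rho$ says when controllability fails: how many control sets are there, and which of them can be reached from which? By a {\it control set} we mean a maximal set with nonempty interior in which each point can be steered to each other point. These sets have the same interiors as the control sets with nonempty interior of \cite{CK}.

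For linear systems, where $\XC_1=\cdots=\XC_m=0$, control sets were studied by Ayala, Da Silva and Zsigmond in \cite{ADZ}, by the same authors with Jouan in \cite{ADJZ}, and by Da Silva in \cite{DaSilva}. Controllability of affine systems on compact and solvable groups was treated by Ayala, Da Silva and Ferreira in \cite{ADF}. On $\R^n$, Colonius, Santana and Setti in \cite{CSS1,CSS2} proved that a hyperbolic affine system with bounded controls has a unique control set, and that in the nonhyperbolic case the control sets are unbounded. Our systems are typically nonhyperbolic, because the eigenvalues of the linear part change sign with the control. The closest model for our results is the theory of semigroups acting on flag manifolds. San Martin and Tonelli in \cite{SMT} parametrized the control sets by the cosets of a parabolic subgroup of the Weyl group, and San Martin in \cite{SM} showed that their order comes from the Bruhat order. We borrow their method of sorting control sets by fixed points of interior elements of the semigroup.

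Our first result concerns any connected solvable $G$. The weights of $\rho$ cut $U$ into chambers, and there are at most as many control sets as chambers (Theorem \ref{count}). In particular there are at most $\sum_{k\le m}\binom{\dim G}{k}$, and this bound is attained. When $G$ is simply connected and nilpotent, and the weights are nonzero, real, simple and pairwise nonproportional, we describe the reachability order completely by wall crossings (Theorem \ref{order}).

Next, let $G$ be the maximal unipotent subgroup of a simply laced split semisimple group, and let the linear parts range over a neighborhood of zero in the Cartan subalgebra. We prove that the control sets then form a lattice, which is a lattice quotient of the {\it weak} order on the Weyl group (Theorem \ref{lattice}). This fails in type $C_2$.

In type $A$ we also prove the converse (Theorem \ref{realization}). Thus the ordered sets of control sets of these systems on the $n\times n$ unitriangular group are {\it exactly} the lattice quotients of the weak order on $S_n$. At least $2^{2^{n-2}}$ congruences occur, whereas on the flag manifold there are only $2^{n-1}$ parabolic subgroups to choose from. One simple system has a Catalan number of control sets, ordered as the Tamari lattice. We have not proved the converse in types $D$ and $E$. Lattice quotients of the weak order were classified by Reading in \cite{Reading1,Reading2}; we know of no earlier connection between them and control sets.

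Section 2 introduces the semigroup of the system and proves the bound. Section 3 describes the order, Section 4 proves the lattice property, and Section 5 contains the realization theorem and examples.

\section{Control Sets on Solvable Lie Groups}

In this section we translate the problem into the language of semigroups and count control sets. We use the lift of $\Sigma$ to a semidirect product given in \cite{OSS}, which goes back to \cite{CM}.

Fix a real vector space $V$ spanned by vectors $v_0,\ldots,v_m$ and a representation $\rho\colon V\to\operatorname{Aut}(G)$ such that $t\mapsto\rho_{tv_j}$ is the flow of $\XC_j$. One may always take $V=\R^{m+1}$. Put $v(u)=v_0+\sum u_jv_j$. The group $\bar G=G\times_\rho V$ has product and action on $G$ given by
\[
(y,v)(y',v')=(y\rho_v(y'),v+v'),\qquad (y,v)\cdot x=y\rho_v(x).
\]
Let $a\colon\bar G\to V$ be the projection. The stabilizer of $x\in G$ is $xVx^{-1}$. The moduli of the eigenvalues of $(d\rho_v)_e$ are of the form $e^{\chi(v)}$ for finitely many $\chi\in V^*$, which we call the {\it weights}.

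The system $\Sigma$ is induced by the right invariant system on $\bar G$ with generators $(Y_j,v_j)$. Let $L$ be the connected Lie subgroup that they generate, $S\subset L$ the set reachable from the identity in positive time, and $\Omega$ the interior of $S$ in $L$. The rank condition says that $L$ is transitive on $G$. By \cite{JS}, $\Omega$ is dense in $S$, and $S\Omega\cup\Omega S\subset\Omega$. If $g\in S$ is reached in time $t$ by a control with mean value $\bar u\in U$, then
\begin{equation}\label{mean}
a(g)=t\,v(\bar u).
\end{equation}

The following definitions make sense for any open subsemigroup $\Omega$ of a connected Lie subgroup $L\subset\bar G$ that is transitive on $G$. Write $x\to y$ if $y\in\Omega\cdot x$, and put $\Omega_x=\{g\in\Omega: g\cdot x=x\}$. When $\Omega_x\neq\emptyset$, the {\it class} of $x$ is the open set $\{y: x\to y\to x\}$. We order classes by $D\preceq D'$ if $x\to y$ for $x\in D$, $y\in D'$. Conjugating $\Omega$ by an element of $G$ only translates the classes and does not affect $a$, so we do it freely.

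For the semigroup of $\Sigma$, the classes are the interiors of the control sets. Indeed, a class is open and lies in a control set. Conversely, if $x,y$ are interior points of a control set, some $g\in\Omega$ close to the identity keeps $x$ inside it, and $g\cdot x$ can be steered to $y$; so $x\to y$. The order $\preceq$ is the reachability order.

\begin{proposition}\label{separation}
Let $G$ be solvable, and let $x$ and $y$ lie in different classes. Then some weight is strictly positive on one of the sets $a(\Omega_x)$, $a(\Omega_y)$ and strictly negative on the other.
\end{proposition}
\begin{dem}
Refining the closed derived series by maximal tori and by Lie's theorem, we get closed connected subgroups $G=G_0\supset\cdots\supset G_r=\{e\}$, normal in $\bar G$, with the following property. Each $G_k/G_{k+1}$ is either a torus, or a copy of $\R$ or $\C$ on which $\bar G$ acts by a character. Take the largest $k$ such that $x$ and $y$ are in the same class in $G/G_k$. Replace $G$ by $G/G_{k+1}$, which can only enlarge $a(\Omega_x)$ and $a(\Omega_y)$, and put $Z=G_k/G_{k+1}$. We may assume that $y\to x$ fails. Since the images of $x,y$ in $G/Z$ are in one class, there are points $x'$, $y'$ with
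\begin{equation}\label{fibres}
y\to x'\in Zx,\qquad Zy\ni y'\to x.
\end{equation}

Suppose that $Z$ is a torus. Then it is central in $\bar G$, so it permutes the classes. The stabilizer of a class is an open subgroup of $Z$, hence all of $Z$. Thus $x'\to x$, a contradiction.

So $Z$ is $\R$ or $\C$, with character $\lambda$. For $g$ with a fixed point we have $|\lambda(g)|=e^{\chi(a(g))}$, where $\chi$ is a weight. Let $g\in\Omega_x$. If $|\lambda(g)|<1$, the iterates of $g$ carry every point of $Zx$ into the class of $x$, so $z\to x$ for all $z\in Zx$. If $|\lambda(g)|>1$, the iterates of $g^{-1}$ give $x\to z$ for all $z\in Zx$.

We claim that both conclusions hold if $|\lambda(g)|=1$. The stabilizer of $Zx$ in $L$ is transitive on $Zx\cong Z$, so its Lie algebra induces vector fields $\mu z+b$ whose values at any point exhaust $Z$. These include all constant fields. This is clear if $\mu$ is always zero; otherwise place the origin at the zero of a field with $\mu\ne0$ and take brackets with that field. As $\Omega$ is open, it contains elements acting on $Zx$ as $z\mapsto\lambda(g)z+b$ for all $|b|<\delta$, for some $\delta>0$. Products of $l$ such elements give $z\mapsto\lambda(g)^lz+b$ for all $|b|<l\delta$, and the claim follows.

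The same statements hold for $y$. Since $y\to x$ fails, \eqref{fibres} forces $|\lambda|>1$ on $\Omega_x$ and $|\lambda|<1$ on $\Omega_y$.
\end{dem}

The {\it chambers of $U$} are the components of the set of $u\in\inner U$ such that $\chi(v(u))\ne0$ for all nonzero weights $\chi$.

\begin{theorem}\label{count}
If $G$ is a connected solvable Lie group of dimension $n$, then the number of control sets of $\Sigma$ is at most the number of chambers of $U$. In particular it is at most $\sum_{k=0}^m\binom nk$.
\end{theorem}
\begin{dem}
In each class choose a point $x$ and an element $g\in\Omega_x$, and let $\bar u\in U$ be given by \eqref{mean}. Each $\bar u$ lies in the closure of a chamber. By Proposition \ref{separation}, no two of them lie in the closure of the same chamber. Finally, $n$ hyperplanes cut $\R^m$ into at most $\sum_{k\le m}\binom nk$ regions.
\end{dem}

Example \ref{sharp} below shows that the bound is attained for all $n,m\geq1$.

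\section{Nonresonant Case}

In this section $G$ is simply connected and nilpotent. We assume that $\fg$ is a direct sum of lines $\fg_\chi$ on which $\rho_v$ acts by $e^{\chi(v)}$, and that the $\dim G$ functionals $\chi$ are nonzero and pairwise nonproportional. Put $G_\chi=\exp\fg_\chi$. Let $G^v$ be the connected subgroup whose Lie algebra is the sum of the $\fg_\chi$ with $\chi(v)=0$.

\begin{proposition}\label{normal}
Every $(y,v)\in\bar G$ is conjugate, by an element of $G$, to some $(y_0,v)$ with $y_0\in G^v$. In particular, it has a fixed point if no weight vanishes at $v$.
\end{proposition}
\begin{dem}
Choose a central subgroup $G_\chi$. By induction on the dimension, applied to $G/G_\chi$, we may assume that $y=zy_0$ with $z\in G_\chi$ and $y_0\in G^v$. If $\chi(v)=0$ we are done. Otherwise, conjugation by $z'\in G_\chi\cong\R$ replaces $z$ by $z+(1-e^{\chi(v)})z'$, which vanishes for a suitable $z'$.
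\end{dem}

It follows that $L=\bar G$ for the system $\Sigma$. Indeed, $a(L)=V$, so after a conjugation $L$ contains some $g=(e,v)$ with all $\chi(v)\neq0$. The map $\operatorname{Ad}(g)-1$ preserves the Lie algebra $\fl$ of $L$, vanishes on $V$ and is invertible on $\fg$. By transitivity $\fl+V=\fg\oplus V$, so $\fg\subset\fl$.

From now on $\Omega$ may be any nonempty open subsemigroup of $\bar G$. We need a remark on an open subsemigroup $T$ of $V$:
\begin{equation}\label{ray}
\text{if } v\in\R_{>0}T \text{ and } b\in V, \text{ then } tv+b\in T \text{ for all large } t.
\end{equation}
In fact, if $T$ contains the ball of radius $r$ about $t_0v$, then it contains the ball of radius $kr$ about $kt_0v$ for all $k\geq1$. In particular $\R_{>0}T$ is an open convex cone.

Put $K=\R_{>0}\,a(\Omega)$. For $\Sigma$, this is the cone over $v(\inner U)$, by \eqref{mean} and the density of $\Omega$ in $S$. For a class $D$ and $x\in D$ put $K_D=\R_{>0}\,a(\Omega_x)$. It is an open convex cone, because the stabilizer of $x$ is $xVx^{-1}$. It does not depend on $x$: for $y\in D$ we have $a(\Omega_y)+b\subset a(\Omega_x)$ for some $b$, and \eqref{ray} applies.

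The hyperplanes $\ker\chi$ cut $K$ into open {\it chambers}. A {\it wall} is a component of the set of points of $K$ lying on exactly one hyperplane. A wall in $\ker\chi$ separates two chambers $c^+$ and $c^-$, where $\chi>0$ on $c^+$. We call the wall {\it contracted} if some $g\in\Omega$ with $a(g)$ on the wall has a fixed point in $G$.

\begin{proposition}\label{walls}
Each chamber $c$ meets exactly one cone $K_{D(c)}$ and is contained in it, and every class is of the form $D(c)$. For each wall, $D(c^+)\preceq D(c^-)$, with equality if and only if the wall is contracted.
\end{proposition}
\begin{dem}
The open cones $K_D$ are disjoint by Proposition \ref{separation}, and they cover each chamber by Proposition \ref{normal}. Since chambers are connected and their union is dense in $K$, the first assertion follows.

If the wall is contracted, some $K_D$ meets it, and hence meets $c^+$ and $c^-$. Conversely, if $K_D$ contains both chambers, it contains the wall by convexity, and the wall is contracted.

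Finally, take $g\in\Omega$ with $a(g)=v$ on the wall. After a conjugation, $g=(z,v)$ with $z\in G_\chi$. For $v^\pm\in c^\pm$ close to $v$, the elements $(z,v^\pm)\in\Omega$ act on the line $G_\chi$ by $s\mapsto e^{\chi(v^\pm)}s+z$. Their fixed points $x^\pm$ lie in $D(c^\pm)$, and the iterates of $(z,v^-)$ carry $x^+$ toward $x^-$.
\end{dem}

The next theorem says that these relations generate the whole order.

\begin{theorem}\label{order}
Under the assumptions of this section, $D(c)\preceq D(c')$ if and only if $c$ can be joined to $c'$ by a sequence of adjacent chambers in which every wall that is not contracted is crossed from its positive to its negative side.
\end{theorem}
\begin{dem}
Proposition \ref{walls} gives sufficiency. Suppose that $D(c)\preceq D(c')$. Choose $v\in c$ and $v'\in c'$ so that the segment between them avoids all intersections of two hyperplanes. Suppose that it crosses $\ker\chi$ with $\chi(v)<0<\chi(v')$. We show that the wall crossed is contracted. Rescaling $v$ and $v'$, we may assume that $w=v+v'$ lies on this wall.

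Refine a central series of $G$ to one whose factors are weight lines. This gives a connected subgroup $G'\subset G$, normal in $\bar G$, such that $\chi$ is not a weight of $G'$ and the image $Z$ of $G_\chi$ in $G/G'$ is central. No weight of $G'$ vanishes at $w$. So, by Proposition \ref{normal} applied to $G'$, an element $g$ with $a(g)\in\R_{>0}w$ has a fixed point in $G$ as soon as it has one in $G/G'$. We may therefore work in $G/G'$, which we call $G$ again.

Conjugate so that $e$ is the image of a point of $D(c)$, and let $y$ be the image of a point of $D(c')$. Since $e\to y$, there is $b\in V$ with $(zy,b)\in\Omega$ for all $z\in Z$ close to $e$. By \eqref{ray}, for large $t$ the semigroup $\Omega$ contains $(e,tv-b)$ and $y(e,tv')y^{-1}$. Hence it contains
\[
y(e,tv')y^{-1}\,(zy,b)\,(e,tv-b)=(\rho_{tv'}(z)\,y,\ tw).
\]
Since $\chi(v')>0$, we conclude that for every compact $Z_0\subset Z$,
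\begin{equation}\label{free}
(zy,tw)\in\Omega\quad\text{for all } z\in Z_0 \text{ and all large } t.
\end{equation}

Let $G^-$ and $G^+$ be the connected subgroups given by the weights that are negative and positive at $w$, respectively. For $(p,z,q)\in G^-\times Z\times G^+$ put $x=p\,\rho_{-tw}(q)$ and
\[
F_t(p,z,q)=z^{-1}x\,\rho_{tw}(x)^{-1}=z^{-1}\,p\,\rho_{-tw}(q)\,q^{-1}\rho_{tw}(p)^{-1}.
\]
As $t\to\infty$, the maps $F_t$ converge in $C^1$ on compact sets to $(p,z,q)\mapsto z^{-1}pq^{-1}$, which is a diffeomorphism onto the simply connected nilpotent group $G$. By the inverse function theorem, for large $t$ the equation $F_t(p,z,q)=y$ has a solution in a fixed compact set. This equation says that $(zy,tw)$ fixes $x$. By \eqref{free}, the wall is contracted.
\end{dem}

\begin{example}\label{sharp}
On $G=\R^n$ consider $\dot x_i=\chi_i(u)x_i+1$, $i=1,\ldots,n$. Take affine functions $\chi_i$ on $\R^m$ whose zero sets are in general position and whose coefficients of $u_1$ are distinct and nonzero. Let $U$ be a cube whose interior meets all $\sum_{k\le m}\binom nk$ regions. Iterated brackets of $\XC_1$ with the drift are constant fields that span $\R^n$, so the rank condition holds. Each $g\in\Omega$ acts on the $i$th coordinate by $x_i\mapsto e^{\chi_i(a(g))}x_i+b_i$ with $b_i>0$. Hence no wall is contracted. As the cones $K_D$ are convex, different chambers have different control sets, and Theorem \ref{count} is sharp.
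\end{example}

\section{Simply Laced Case}

Let $\fh$ be a split Cartan subalgebra of a split real semisimple Lie algebra, with Weyl group $W$. Let $G=N$ be the simply connected group whose Lie algebra is the sum of the positive root spaces. Take $V=\fh$, with $(d\rho_v)_e=e^{\operatorname{ad}v}$. The weights are the positive roots, so Section 3 applies. We assume that
\begin{equation}\label{zero}
0\in\inner v(U).
\end{equation}
Then $K=\fh$, which is all that the proofs use, and the chambers are the Weyl chambers.

The {\it weak order} on $W$ is the order of the chambers by inclusion of the sets of positive roots that are negative on them. We recall the following facts from \cite{BEZ,Reading2}. It is a lattice. Its cover relations are the pairs $c^+<c^-$ separated by a wall. If two different chambers $c_1,c_2$ cover $c$, then the interval $[c,c_1\vee c_2]$ consists of the chambers around a face of codimension two, and the dual statement also holds. A {\it lattice congruence} is an equivalence relation compatible with joins and meets.

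Assume now that the root system is simply laced. Then the positive roots vanishing on a relatively open face $F$ of codimension two are either $\{\alpha,\beta\}$ or $\{\alpha,\beta,\alpha+\beta\}$, and each of them gives two walls around $F$.

\begin{proposition}\label{forcing}
If one of the walls around $F$ in $\ker\alpha$ is contracted, then every wall around $F$ that is not in $\ker\beta$ is contracted.
\end{proposition}
\begin{dem}
We first reduce to rank two. Let $N_F=N^v$ for $v\in F$. Take $g_0\in\Omega$ with $a(g_0)\in F$. By Proposition \ref{normal} we may assume that $g_0$ belongs to $\Omega'=\Omega\cap(N_F\times_\rho\fh)$. The span of $F$ acts trivially on $N_F$. Dividing by it, we map $\Omega'$ onto an open subsemigroup $\Omega''$ of $N_F\times_\rho\R^2$. The open semigroup $a(\Omega'')$ contains $0$, so it equals $\R^2$.

For each chamber $c$ around $F$, a small perturbation of $g_0$ in $\Omega'$ projects into $c$ and has a fixed point $x_c\in N_F$. This point lies in $D(c)$, and also in the class of $\Omega''$ attached to the image of $c$ in $\R^2$. Hence a wall around $F$ is contracted if its image is contracted for $\Omega''$. Moreover $\Omega_{x_c}\subset x_c\fh x_c^{-1}$, so $\Omega_{x_c}\subset\Omega'$. Take $c$ adjacent to the given contracted wall, which then lies in $K_{D(c)}$. We obtain $g\in\Omega''$ with $\alpha(a(g))=0$ and with a fixed point in $N_F$.

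Let $N'\subset N_F$ be the normal subgroup given by the roots other than $\alpha$. Consider the open homomorphism
\[
\pi\colon N_F\times_\rho\R^2\to\operatorname{Aff}^+(\R)\times\R
\]
whose components are the action on $N_F/N'\cong\R$ and $\beta\circ a$. The first component of $\pi(g)$ is a translation with a fixed point, so $\pi(g)=(\mathrm{id},b)$ for some $b$. Thus $\pi(\Omega'')$ contains $\mathcal N\times\{b\}$ for a neighborhood $\mathcal N$ of the identity. Since $a(\Omega'')=\R^2$, it also contains $(\tau,-b)$ for some translation $\tau$. Conjugating small translations by powers of a dilation, we see that $\mathcal N^k$ contains all translations up to a length that grows exponentially with $k$. So $\tau^{-k}\in\mathcal N^k$ for large $k$, and $(\mathrm{id},0)\in\pi(\Omega'')$. This means that $(y,0)\in\Omega''$ for some $y\in N'$.

For small $v\ne0$ with $\alpha(v)=0$, the element $(y,v)$ lies in $\Omega''$ and has a fixed point in $N'$, by Proposition \ref{normal}. Hence both walls in $\ker\alpha$ are contracted.

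If $\alpha+\beta$ is a root, then $N_F\times_\rho\R^2$ is the group of upper triangular $3\times3$ matrices with positive diagonal, modulo scalars. An element has a fixed point exactly when it is diagonalizable. The element $(y,0)$ is the value at $\mu=1$ of the matrix
\[
\begin{pmatrix}1&(\mu-1)r/q&r\\0&\mu&q\\0&0&1\end{pmatrix},
\]
where we may assume that $q\neq0$ because $\Omega''$ is open. For $\mu\ne1$ close to $1$, this matrix lies in $\Omega''$ and is diagonalizable. Taking $\mu>1$ and $\mu<1$ shows that both walls in $\ker(\alpha+\beta)$ are contracted.
\end{dem}

Proposition \ref{forcing} is the forcing rule in polygons from \cite{Reading2}. For completeness we include the standard passage from this rule to a congruence.

\begin{theorem}\label{lattice}
Suppose that the root system is simply laced and that \eqref{zero} holds. Then the relation $c\equiv c'$ defined by $D(c)=D(c')$ is a lattice congruence of the weak order on $W$. The control sets of $\Sigma$, ordered by reachability, form a lattice isomorphic to $W/{\equiv}$.
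\end{theorem}
\begin{dem}
By Proposition \ref{walls} the map $c\mapsto D(c)$ is order preserving. So any chamber between two equivalent chambers is equivalent to them. We prove by downward induction on $c$ that
\begin{equation}\label{join}
c\le c',\quad c\equiv c',\quad c\le d\quad\Longrightarrow\quad d\equiv d\vee c'.
\end{equation}
This is trivial if $c'=c$ or $d=c$. Otherwise choose covers $c_1\le c'$ and $d_1\le d$ of $c$. Then $c\equiv c_1\equiv c'$. We have $d_1\equiv d_1\vee c_1$, trivially if $d_1=c_1$ and by Proposition \ref{forcing} if not. Applying \eqref{join} at $d_1$ gives $d\equiv d\vee c_1$. Applying it at $c_1$ gives $d\vee c_1\equiv d\vee c'$. This proves \eqref{join}.

For a contracted wall and an arbitrary $d$, formula \eqref{join} gives $d\vee c^+\equiv d\vee c^-$. Since the cones $K_D$ are convex, equivalent chambers are joined by a sequence of contracted walls. Hence $\equiv$ is compatible with joins, and the dual argument handles meets. By Theorem \ref{order}, the order of the control sets is generated by the images of the cover relations, and so it is the order of $W/{\equiv}$.
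\end{dem}

\begin{example}
The theorem fails for $\mathfrak{sp}(4,\R)$. The Lie algebra of $\bar G$ consists of the matrices $\left(\begin{smallmatrix}M&Q\\0&-M^T\end{smallmatrix}\right)$ with $M$ upper triangular and $Q$ symmetric. Let the generators of the system range over a small ball about $(M,Q)=(0,I)$. An element of $\Omega$ acts on symmetric matrices by $P\mapsto gPg^T+R$, with $R$ positive definite. If it has a fixed point in $N$, then it is conjugate into $\exp\fh$ and so fixes some $P$. This is impossible when $g^T\xi=\xi$ for some $\xi\neq0$, as it would give $\xi^TR\xi=0$. Hence no wall of a long root is contracted.

On the other hand, for small $\lambda>0$ the interior generator $(\lambda I,I)$ is conjugate into $\fh$. So the wall of the fundamental chamber given by the short simple root is contracted. A congruence with this property identifies the other simple reflection with the longest element, and therefore contracts a wall of a long root.
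\end{example}

\section{Realization of Lattice Quotients}

Let $N$ be the group of $n\times n$ upper unitriangular matrices, $n\geq2$. For an upper triangular matrix $A$ write $A^d$ for its diagonal part. The systems of Section 4 take the form
\begin{equation}\label{matrix}
\frac{dx}{dt}=Ax-xA^d,\qquad A\in U,
\end{equation}
where we now regard $U$ as a convex set of upper triangular matrices. We allow scalar matrices in $V$; they act trivially and change nothing. Then $\bar G$ is the group of upper triangular matrices with positive diagonal, and $S$ consists of the values $g(T)$, $T>0$, of the solutions of $\dot g=A(t)g$, $g(0)=I$. An element $g$ fixes $x$ if and only if $g=xg^dx^{-1}$. So $g$ has a fixed point exactly when it is diagonalizable.

An {\it arc} is a triple $\sigma=(i,j,B)$ with $1\le i<j\le n$ and $B\subset\{i+1,\ldots,j-1\}$. Its {\it subarcs} are the arcs $(i',j',B\cap\{i'+1,\ldots,j'-1\})$ with $i\le i'<j'\le j$. The arc of a wall in $\{h_i=h_j\}$ is $(i,j,B)$, where $B=\{k: i<k<j,\ h_k>h_i\}$. We use the following theorem of Reading (\cite{Reading1,Reading2}; see also \cite[Theorem 7]{PS}): {\it the lattice congruences of the weak order on $S_n$ are in bijection with the sets $\IC$ of arcs closed under taking subarcs, two adjacent chambers being inequivalent exactly when the arc of their wall belongs to $\IC$.} Since $2^{n-2}$ arcs join $1$ to $n$, there are at least $2^{2^{n-2}}$ congruences.

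Fix such a set $\IC$. Write $g_{R,C}$ for the minor of $g$ with rows $R$ and columns $C$, and put
\[
\Delta_\sigma(g)=g_{\{i\}\cup B,\,B\cup\{j\}},\qquad
P_\IC=\{g\in\bar G:\Delta_\sigma(g)>0\text{ for all }\sigma\in\IC\}.
\]

\begin{proposition}\label{semigroup}
The set $P_\IC$ is a semigroup. If $g\in P_\IC$ and $a(g)$ lies on a wall whose arc is in $\IC$, then $g$ is not diagonalizable.
\end{proposition}
\begin{dem}
Let $\sigma=(i,j,B)\in\IC$. Write $B=\{b_1<\cdots<b_q\}$, $b_0=i$, $b_{q+1}=j$, $R=\{i\}\cup B$ and $C=B\cup\{j\}$. For triangular matrices the Cauchy--Binet formula reads
\begin{equation}\label{CB}
\Delta_\sigma(gg')=\sum_J g_{R,J}\,g'_{J,C},
\end{equation}
where $J=\{k_0<\cdots<k_q\}$ satisfies $b_p\le k_p\le b_{p+1}$. The submatrix of $g$ with rows $R$ and columns $J$ is block triangular, with a break after each $p<q$ such that $k_p<b_{p+1}$. A diagonal block has rows $b_p,\ldots,b_{p'}$ and columns $b_{p+1},\ldots,b_{p'},k_{p'}$. Its determinant is a diagonal entry of $g$, or $\Delta_{\sigma'}(g)$ for a subarc $\sigma'$ of $\sigma$. The minor $g'_{J,C}$ factors in the same way, by reflection in the antidiagonal. So all terms of \eqref{CB} are positive for $g,g'\in P_\IC$.

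Now let $a(g)$ lie on a wall with arc $\sigma$. Then $g_{R,R}=g_{C,C}=:\lambda$, and $g_{J,J}\le\lambda$ for every $J$ as above. Keeping only $J=R$ and $J=C$ in \eqref{CB}, we get $\Delta_\sigma(g^l)\ge l\lambda^{l-1}\Delta_\sigma(g)$ by induction. If $g=xg^dx^{-1}$ with $x\in N$, then on the contrary
\[
\Delta_\sigma(g^l)=\sum_J x_{R,J}\,(g_{J,J})^l\,(x^{-1})_{J,C}=O(\lambda^l).
\]
\end{dem}

Our next step is to compute $\Delta_\sigma$ along a trajectory. The formula is a version of the classical determinant for the probability of a descent pattern (see \cite{BDF}).

\begin{proposition}\label{integral}
Let $\dot g=A(t)g$, $g(0)=I$, with $A$ bounded, measurable and upper triangular, and put $h_k=A_{kk}$. For $\sigma=(i,j,B)$, the minor $\Delta_\sigma(g(T))$ is a positive multiple of
\begin{equation}\label{paths}
\sum_{i=k_0<\cdots<k_r=j}(-1)^{|B\setminus\{k_1,\ldots,k_{r-1}\}|}\int_{\OC}e^{\Phi(t)}\prod_{p=1}^rA_{k_{p-1}k_p}(t_p)\,dt_1\cdots dt_r.
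\end{equation}
Here $\OC\subset[0,T]^r$ is defined by $t_p<t_{p+1}$ if $k_p\in B$ and $t_p>t_{p+1}$ if $k_p\notin B$, for $1\le p<r$, and
\[
\Phi(t)=-\int_0^{t_1}h_i+\sum_{p=1}^{r-1}\int_{t_{p+1}}^{t_p}h_{k_p}+\int_0^{t_r}h_j.
\]
\end{proposition}
\begin{dem}
Write $g=g^d\nu$. Then $\Delta_\sigma(g)$ is a positive multiple of $\Delta_\sigma(\nu)$. Also $\dot\nu=\tilde A\nu$, where $\tilde A$ is strictly upper triangular with entries $\tilde A_{kl}(t)=A_{kl}(t)\exp\int_0^t(h_l-h_k)$. The matrix defining $\Delta_\sigma(\nu)$ has ones on the subdiagonal and zeros below it. Therefore
\[
\Delta_\sigma(\nu)=\sum_{\{c_1<\cdots<c_s\}\subset B}(-1)^{|B|-s}\,\nu_{ic_1}\nu_{c_1c_2}\cdots\nu_{c_sj}.
\]
Substitute the finite Picard series for each entry and collect the terms with a given path $k_0<\cdots<k_r$. A vertex $k_p\notin B$ contributes the factor $\mathbf 1_{t_p>t_{p+1}}$. A vertex $k_p\in B$ contributes $1-\mathbf 1_{t_p>t_{p+1}}$. An element of $B$ outside the path contributes $-1$.
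\end{dem}

We now construct one generator for each arc that has to be contracted. Let $E_{kl}$ be the matrix units and $E=\sum_kE_{k,k+1}$. Choose distinct numbers $c_\tau\in(0,1)$ for the arcs $\tau=(i_\tau,j_\tau,B_\tau)\notin\IC$, and define the {\it levels}
\[
\ell_\tau(k)=0\ \ (k\le i_\tau),\qquad \ell_\tau(k)=c_\tau\ \ (i_\tau<k<j_\tau),\qquad \ell_\tau(k)=1\ \ (k\ge j_\tau).
\]
Let $H_\tau$ be the diagonal matrix with entry $1$ at $k\in B_\tau$, entry $-1$ at the other $k$ with $i_\tau<k<j_\tau$, and entry $0$ elsewhere. For $\eps>0$ put
\begin{equation}\label{generator}
A_\tau=H_\tau+\sum_{k<n}\eps^{\ell_\tau(k+1)-\ell_\tau(k)}E_{k,k+1}-(-1)^{|B_\tau|}\eps E_{i_\tau j_\tau}.
\end{equation}
We add one more index $\tau=0$, with $\ell_0=0$ and $A_0=E$. Let $M$ be the number of indices and $U_0$ the convex hull of all the $A_\tau$. The levels are chosen so that switching back and forth between two generators makes the relevant minors large.

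\begin{proposition}\label{positive}
There are $T_0,\eps>0$ such that $g(T)\in P_\IC$ for all $T\in[T_0,2T_0]$ and all measurable $A(\cdot)$ with values in $U_0$.
\end{proposition}
\begin{dem}
Fix $\sigma=(i,j,B)\in\IC$. It is enough to prove that $\Delta_\sigma(g(T))>0$ for all large $T_0$ and then all small $\eps$. Write $A(t)=\sum w_\tau(t)A_\tau$ with $w_\tau\ge0$ measurable and $\sum w_\tau=1$.

Expand \eqref{paths} by choosing, for each step of the path, an index $\tau$ and a summand of \eqref{generator}. Call the step {\it exceptional} if the last summand is chosen, and {\it ordinary} otherwise. We get a finite sum of {\it terms} $\pm\eps^\kappa I(T,w)$, where $I(T,w)\ge0$ does not depend on $\eps$. The number of terms is bounded by a constant $C_n$. A term with only ordinary steps visits every vertex, so it has the sign $+$. A term with an exceptional step has $\kappa\ge1$.

{\it Claim.} If $T_0$ is large, $T\in[T_0,2T_0]$, and all terms with $\kappa<1$ vanish at $(T,w)$, then the sum of the terms with $\kappa=1$ is positive.

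Say that $\tau$ is {\it used} if $w_\tau$ is not almost everywhere zero on $[0,T]$. For such $\tau$, the term made of ordinary steps of $\tau$ is nonzero, and its exponent is $\ell_\tau(j)-\ell_\tau(i)$. Hence $\ell_\tau(i)=0$ and $\ell_\tau(j)=1$. So $\tau$ is an arc with $i\le i_\tau<j_\tau\le j$, and $h_i=h_j=0$.

Let $i<k<j$, and let $\tau,\tau'$ be used, with $\ell_\tau(k)<\ell_{\tau'}(k)$. Take ordinary steps of $\tau$ up to $k$ and of $\tau'$ from $k$ on. This term has exponent $\ell_\tau(k)+1-\ell_{\tau'}(k)<1$, so it vanishes. It would be positive if there were points $t$, $t'$ in the supports of $w_\tau\,dt$, $w_{\tau'}\,dt$, in the strict order that $\OC$ requires at $k$: just place the times of the two groups of steps close to $t$ and $t'$. So the support of $w_\tau$ precedes that of $w_{\tau'}$ if $k\notin B$, and follows it if $k\in B$. Consequently, for almost every $t$, all indices with $w_\tau(t)>0$ have the same level $\ell(k,t)$ at $k$, and
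\begin{equation}\label{monotone}
\ell(k,\cdot)\text{ is nondecreasing if }k\notin B,\text{ and nonincreasing if }k\in B.
\end{equation}

Consider a term with $\kappa=1$ and an exceptional step. At almost every point of $\OC$ where its integrand is nonzero, the $p$th step has exponent $\ell(k_p,t_p)-\ell(k_{p-1},t_p)$, where $\ell(i,\cdot)=0$ and $\ell(j,\cdot)=1$. Thus
\[
1=\kappa=1+\sum_{p=1}^{r-1}\bigl(\ell(k_p,t_p)-\ell(k_p,t_{p+1})\bigr).
\]
By \eqref{monotone} each summand is nonnegative, hence zero. The exceptional step raises the level from $0$ to $1$, so $\ell(k_p,t_p)=\ell(k_p,t_{p+1})\in\{0,1\}$ for every $p$. By \eqref{monotone} again, $\ell(k_p,\cdot)$ keeps this value between $t_p$ and $t_{p+1}$, and so $h_{k_p}=0$ there. Therefore $\Phi=0$ and $I(T,w)\le(2T_0)^n$.

On the other hand, some $\tau$ has $\int_0^Tw_\tau\ge T_0/M$. As $\tau\notin\IC$, it is not a subarc of $\sigma$. So there is $k$ with $i_\tau<k<j_\tau$ that lies in exactly one of $B$ and $B_\tau$. No other index has level $c_\tau$ at $k$. Hence, by \eqref{monotone}, $w_\tau$ is the indicator function of an interval, of length at least $T_0/M$. Consider the term made of ordinary steps of $\tau$, which has $\kappa=1$. Restrict the times of the steps before $k$ to a unit interval at one end of this interval, and the other times to a unit interval at the other end, in the order required at $k$. This part of $\OC$ has volume at least $1/n!$. By the choice of $k$, this vertex contributes $|t_p-t_{p+1}|\ge T_0/M-2$ to $\Phi$, while every other vertex contributes at least $-1$. So the sum of the terms with $\kappa=1$ is at least
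\[
\eps\left(\frac{e^{T_0/M-n-2}}{n!}-C_n(2T_0)^n\right),
\]
which is positive for large $T_0$. This proves the Claim.

Fix such a $T_0$. The pairs $(T,w)$, with $w$ defined on $[0,2T_0]$, form a compact metrizable space for the weak$^*$ topology on $w$. Each $I(T,w)$ is continuous on it. Indeed, along a convergent sequence $\Phi$ converges uniformly, the indicator of $\OC$ converges in $L^1$, and $\prod_pw_{\tau_p}(t_p)$ converges weak$^*$ on the cube. Suppose that \eqref{paths} is nonpositive along a sequence $(T_l,w^l,\eps_l)$ with $\eps_l\to0$ and $(T_l,w^l)\to(T,w)$. If a term with $\kappa<1$ is nonzero at $(T,w)$, it dominates the negative terms, which are $O(\eps_l)$. Otherwise, the terms with $\kappa<1$ are nonnegative, those with $\kappa>1$ are $o(\eps_l)$, and by the Claim those with $\kappa=1$ add up to at least a fixed positive multiple of $\eps_l$. Both cases give a contradiction.
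\end{dem}

We can now prove the converse of Theorem \ref{lattice} in type $A$.

\begin{theorem}\label{realization}
For every lattice congruence of the weak order on $S_n$ there is a polytope $U$ of upper triangular matrices such that the system \eqref{matrix} satisfies the rank condition and \eqref{zero}, and its congruence $\equiv$ is the given one. Hence the ordered sets of control sets of the systems \eqref{matrix} satisfying these two conditions are, up to isomorphism, exactly the lattice quotients of the weak order on $S_n$.
\end{theorem}
\begin{dem}
Let $\IC$ correspond to the congruence, and take $T_0$ and $\eps$ from Proposition \ref{positive}. The matrices $g(T)$ in that proposition form a compact subset of the open set $P_\IC$. By Gronwall's inequality its conclusion remains true for $U=U_0+Q$, where $Q$ is a small cube about $0$ in the space of upper triangular matrices. The rank condition holds because $U$ has interior points, and \eqref{zero} holds because $A_0\in\inner U$.

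Any time interval of length at least $T_0$ can be cut into intervals with lengths in $[T_0,2T_0]$. So every $g\in\Omega$ has a power in the semigroup $P_\IC$. By Proposition \ref{semigroup}, no wall with arc in $\IC$ is contracted.

Now let $\tau=(i,j,B)\notin\IC$. The matrix $A_\tau\in\inner U$ is conjugate, by $\diag(\eps^{\ell_\tau(k)})$, to $H_\tau+E-(-1)^{|B|}E_{ij}$. Take $\diag(h)$ close to $H_\tau$, with $h_i=h_j=0$ and the other entries distinct and nonzero. Then $h$ lies on a wall with arc $\tau$. Solving for a null vector with $j$th coordinate $1$, we see that $\diag(h)+E+zE_{ij}$ is diagonalizable if
\[
z=-\prod_{i<k<j}(-1/h_k).
\]
This number tends to $-(-1)^{|B|}$ as $\diag(h)\to H_\tau$. Thus there is a diagonalizable $A\in\inner U$ whose diagonal lies on a wall with arc $\tau$. The exponential map of $\bar G$ is a diffeomorphism, so $e^A\in\Omega$, and this wall is contracted.

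By Theorem \ref{lattice}, the relation $\equiv$ is a lattice congruence. We have just shown that its set of arcs is $\IC$.
\end{dem}

We close with two systems for which no small parameters are needed.

\begin{example}[{\bf Weak order}]
Consider $\dot x=(H+E)x-xH$, where the control $H$ is diagonal with entries in $[-1,1]$. The diagonal matrices and $E$ generate all upper triangular matrices, so the rank condition holds. Only the path through all vertices contributes to \eqref{paths}, so every $\Delta_\sigma$ is positive on $S$. By Proposition \ref{semigroup} no wall is contracted. The system has exactly $n!$ control sets, ordered as the weak order on $S_n$.
\end{example}

\begin{example}[{\bf Tamari lattice}]
In \eqref{matrix}, let the diagonal entries of $A$ range over $[-1,1]$ and the entries above the diagonal over $[0,1]$. Elements of $\Omega$ have positive entries above the diagonal, so $\Omega\subset P_\IC$ for the set $\IC$ of all arcs $(i,j,\emptyset)$. Hence no wall with arc in $\IC$ is contracted.

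Every other arc has a subarc $(k-1,k+1,\{k\})$. Take $A$ with all entries above the diagonal equal to $1/2$, with $A_{k-1,k-1}=A_{k+1,k+1}=0$ and $A_{kk}=1/2$, and with no other coincidence among the diagonal entries, all chosen in $(-1,1)$. It is a diagonalizable interior point of $U$, so this subarc is contracted. By Theorem \ref{lattice} the congruence is the one given by $\IC$, whose quotient is the Tamari lattice (see \cite{Reading1,PS}). The system has exactly $\frac1{n+1}\binom{2n}{n}$ control sets.
\end{example}

\end{document}
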